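# ON ADAPTIVE CONFIDENCE ELLIPSOIDS WITH ARBITRARY AXES FOR SPARSE HIGH DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Down-weighting the coordinates of the $\ell_2$-loss is known to make sparsity-adaptive confidence sets possible in high dimensional regression. We ask what happens when the axes of the ellipsoid are not the coordinate axes. For every quadratic loss we determine the minimax estimation rate and, when coverage is required up to nearly linear sparsity, the optimal diameter of honest confidence sets. Adaptation is then possible exactly when the Frobenius norm of the loss matrix is comparable to its largest diagonal entry. For the prediction error on a given batch of re-weighted Gaussian test points we find the optimal diameter at all sparsity levels, and the batch size at which adaptation begins. All rates are sharp up to logarithmic factors.

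## 1 Introduction

Let the data $(Y,X)$ follow the linear model
$$Y=X\theta+\varepsilon, \tag{1}$$
where the $n\times p$ design $X$ and the noise $\varepsilon$ have independent $N(0,1)$ entries and $p\simeq n$. The parameter has an unknown number $k$ of non-zero coordinates, bounded by a known $K$. A confidence set is *honest* if it covers every $K$-sparse parameter with prescribed probability. It is *adaptive* if its diameter follows the estimation rate at the true sparsity $k$.

Under the $\ell_2$-loss the two requirements conflict [2]. Xie [1] showed that under the loss $\sum_j j^{-2\alpha}\vartheta_j^2$ they become compatible at $\alpha=1/4$, and interpreted this in terms of prediction. If $x\sim N(0,\mathrm{diag}(j^{-2\alpha}))$ is a new covariate vector and $\alpha\ge1/4$, then $x^T\theta$ has adaptive confidence intervals, with coverage averaged over $x$. For one *given* dense vector $x$, by contrast, adaptation fails [3]. Someone who screens a day's observations for anomalies is between these cases: there is a given batch $x_1,\dots,x_N$, and the relevant loss is
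$$\frac1N\sum_{i=1}^N(x_i^T\vartheta)^2. \tag{2}$$
How large must the batch be for adaptation to be possible?

The loss (2) has the form $\|\vartheta\|_Q^2:=\vartheta^TQ\vartheta$ with a non-diagonal matrix $Q$. Such a loss is not monotone in the $|\vartheta_j|$, since small errors in many coordinates may add up or cancel. We first study all these losses together.

Theorem 2.1 identifies the minimax estimation rate $R(k)$ for every $Q$. It is governed by the least Gaussian mean of a convex function that dominates the loss on the convex hull of the $k$-sparse sign vectors. Theorem 2.2 shows that, if $K$ is within logarithmic factors of $n$, the optimal squared diameter of an honest set is $R(k)^2+\|Q\|_F/n$. Adaptation is then possible exactly when $\|Q\|_F$ is comparable to $\max_jQ_{jj}$. For arbitrary $K$, the same theorem shows that no loss of rank $N$ allows a diameter below $N^{-1/4}R(K)$.

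Theorem 2.4 solves the batch problem for all $k$, $K$, $N$ and $0\le\alpha\le1/2$. For $\alpha\ge1/4$ the batch loss attains the universal bound just mentioned, and the optimal diameter is
$$R(k)+N^{-1/4}R(K).$$
Consequently adaptation begins at the batch size
$$N^*=\min\big\{p^{2-4\alpha},\ K^{(4-8\alpha)/(3-4\alpha)}\big\}. \tag{3}$$
All of these statements ignore powers of $\log p$. For a general $Q$ and $K$ polynomially smaller than $n$, our bounds on the diameter need not match, and we leave that case open.

The closest earlier results concern diagonal losses or a single functional. Besides [1, 2], the diagonal case includes the sharp sparse detection rates of [4]. Single functionals are treated in [3, 5], and with general loadings in [6]. Computable upper bounds for estimating general linear images of sparse vectors are developed in [7]. Without sparsity, the gain of $N^{1/4}$ in dimension $N$ goes back to [8], and the Frobenius norm is the detection rate found in [9]. A related comparison of testing and estimation for convex sets invariant under sign changes is proved in [10]. We are not aware of earlier matching bounds for general $Q$ under sparsity, or for (2) with growing $N$.

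Our confidence sets use risk estimation, as in [11, 2, 1]. The lower bounds use second moment calculations as in [12], Maurey's random sparsification [13] and moment matching [14]. That sparse contamination can hide a small shift is known from the estimation of null distributions [15], and lower bounds between two composite sparse hypotheses appear for $\ell_q$-losses in [16]. We add two devices. The first iterates the posterior mean to turn a sub-Gaussian vector into a prior that is hard to estimate. The second builds a sparse prior that imitates a dense shift in the directions where the loss is large.

## 2 Main Results

### 2.1 Conditions and notations

We assume the following, with $n$ sufficiently large.

A. All $X_{ij}$ and $\varepsilon_i$ are independent $N(0,1)$, and $p\simeq n$.

B. The parameter lies in $\Theta(K)$, where $\Theta(k):=\{\theta:\|\theta\|_0\le k,\ \|\theta\|_2\le b\}$. The constant $b>0$ and the integer $2\le K\le n/\log p$ are known.

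Fix $0<\beta\le1/10$ and put $L=\log p$. Constants $c,C$, and those implicit in $\lesssim$, may depend on $\beta$, $b$ and the bounds on $p/n$. They never depend on $Q,k,K$ or $N$. We write $a\lessapprox a'$ if $a\lesssim L^Ca'$ for a fixed exponent $C$, and $a\approx a'$ if this holds in both directions.

Throughout, $Q\ne0$ is a positive semi-definite $p\times p$ matrix, $Q_{SS}$ is its principal submatrix on $S$, and $q_k$ is the sum of its $k$ largest diagonal entries. The $\|\cdot\|_Q$-diameter of a set $C$ is $|C|_Q$. The vector $g\sim N(0,I_p)$ is independent of everything else.

For $1\le k\le K$, let $R(k)$ be the infimum of all $r$ for which some estimator satisfies
$$\sup_{\theta\in\Theta(k)}\mathbb P_\theta(\|\hat\theta-\theta\|_Q>r)\le\beta .$$
A random closed set $C_n$ is honest if $\mathbb P_\theta(\theta\in C_n)\ge1-\beta$ on $\Theta(K)$. Its *size on $\Theta(k)$* is the least $r$ with
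$$\sup_{\theta\in\Theta(k)}\mathbb P_\theta(|C_n|_Q>r)\le\beta .$$
Let $D(k,K)$ be the infimum of this size over honest sets. A sequence of losses *admits adaptation* if one honest set has size $\lessapprox R(k)$ on $\Theta(k)$ for all $k\le K$.

### 2.2 Estimation

The convex hull of the $k$-sparse vectors in $\{0,\pm1\}^p$ is
$$\Delta_k:=\{h:\|h\|_\infty\le1,\ \|h\|_1\le k\}.$$
Call $f:\mathbb R^p\to\mathbb R$ *admissible* if it is even and convex and $f(h)\ge\|h\|_Q^2$ on $\Delta_k$. Such a function is non-negative. Define
$$\Gamma_k^2:=\inf\{\mathbb Ef(g): f\text{ admissible}\}. \tag{4}$$

**Theorem 2.1.** *Under Conditions A and B, for every $Q$ and $1\le k\le K$,*
$$\frac{\Gamma_k^2}{nL^2}\ \lesssim\ R(k)^2\ \lesssim\ \frac{L\,\Gamma_k^2}{n}.$$

A constant $f$ corresponds to thresholding and $f=\|\cdot\|_Q^2$ to unbiased estimation. The sequence $\Gamma_k$ is non-decreasing, and
$$q_1/4\le\Gamma_k^2\le\max_{h\in\Delta_k}\|h\|_Q^2\le kq_k,\qquad \Gamma_{2k}\le2\Gamma_k. \tag{5}$$
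Indeed, the first inequality is Lemma A.1 at the vectors $e_j/2$. The second uses a constant $f$, the third is Cauchy–Schwarz, and the last uses $4f(\cdot/2)$ and Lemma A.1.

### 2.3 Honest adaptive confidence sets

**Theorem 2.2.** *Assume Conditions A and B, and let $Q$ be arbitrary.*

*The upper bound: There is one honest set whose squared size on $\Theta(k)$ is $\lesssim L(\Gamma_k^2+\|Q\|_F)/n$ for all $k\le K$.*

*The lower bound: If $Q$ has rank at most $N$, then for all $k\le K$,*
$$nD(k,K)^2\ \gtrsim\ \frac{\Gamma_k^2}{L^2}+\max_{|S|\le K}\|Q_{SS}\|_F+\frac{\Gamma_K^2}{L\sqrt N}. \tag{6}$$

**Corollary 2.3.** *If $K\approx n$, then for every $Q$*
$$D(k,K)^2\approx R(k)^2+\|Q\|_F/n,$$
*and the loss admits adaptation if and only if $\|Q\|_F\lessapprox\max_jQ_{jj}$.*

For $Q=\mathrm{diag}(j^{-2\alpha})$ the criterion reads $\alpha\ge1/4$, as in [1]. Now keep these eigenvalues but take eigenvectors whose entries are $O(p^{-1/2})$, such as the Fourier basis. Then $Q_{jj}\lesssim\operatorname{tr}Q/p\le\|Q\|_F/\sqrt p$, so adaptation fails for every $\alpha$. The transition at $1/4$ therefore depends on the position of the axes as well as on their lengths.

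### 2.4 A batch of test points

Let $x_1,\dots,x_N$ be independent $N(0,\mathrm{diag}(j^{-2\alpha}))$ vectors, independent of the data, and let $Q=N^{-1}\sum_ix_ix_i^T$. Once drawn, the batch is fixed and known, and $R$ and $D$ refer to the resulting loss (2). Put
$$m_k=\min\{p,\ k+k^2/N\},\qquad s_m=\min\{K,\ k+\sqrt m\},\qquad F_m=\sqrt m+m/\sqrt N .$$

**Theorem 2.4.** *Assume Conditions A and B, and let $0\le\alpha\le1/2$ and $N\ge1$. With probability tending to one over the batch, uniformly in $N$, we have for all $k\le K$*
$$nR(k)^2\approx m_k^{1-2\alpha}, \tag{7}$$
$$nD(k,K)^2\approx m_k^{1-2\alpha}+\max_{1\le m\le p}m^{-2\alpha}\min\{s_m(1+K/N),\ F_m\}. \tag{8}$$
*One honest set attains (8) for all $k\le K$.*

**Corollary 2.5.** *On the event of Theorem 2.4, if $1/4\le\alpha\le1/2$ then*
$$D(k,K)\approx R(k)+N^{-1/4}R(K), \tag{9}$$
*and the loss admits adaptation if and only if $N\gtrapprox N^*$, with $N^*$ as in (3). If $\alpha<1/4$ is fixed and $K$ is at least a positive power of $p$, it does not admit adaptation for any $N$.*

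For example, $\alpha=1/3$ requires $\min\{p^{2/3},K^{4/5}\}$ test points. If $K\approx n$ and $N=p^\nu$ with $0\le\nu\le1$, the critical exponent is $\alpha=1/2-\nu/4$.

Below $\alpha=1/4$ the two sparsity levels interact. Take $\alpha=0$, $k=p^{0.55}$, $N=p^{0.6}$ and $K=p^{0.7}$. Then
$$nR(k)^2\approx p^{0.55},\qquad nD(1,K)^2\approx p^{0.6},\qquad nD(k,K)^2\approx kK/N=p^{0.65}.$$
So even for a quadratic loss, the optimal diameter can be polynomially larger than the estimation rate plus the diameter at the sparsest parameters.

For $N\gg p$ the loss is equivalent to that of [1], and (8) reduces to $k^{1-2\alpha}+\min\{p,K^2\}^{1/2-2\alpha}$, in line with the detection rates of [4]. When $0<\alpha<1/4$ and $K$ is a power of $p$ below $\sqrt p$, the second term is smaller than the square of the lower bound displayed in [1, Theorem 2.2]. We do not use that bound, and the threshold $1/4$ is unaffected.

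## 3 Proofs for main results

In the upper bounds we assume four independent samples of size $n$, which affects only constants, and we put $\gamma=\beta/10$. The lemmas of this section are proved in Section 4.

### 3.1 Proof of Theorem 2.1 - The upper bound

**Lemma 3.1.** *Let $\bar\theta$ be fixed with $\|\theta-\bar\theta\|_2\le b$. Put $v=\sqrt n(\theta-\bar\theta)$ and $Z=X^T(Y-X\bar\theta)/\sqrt n$. Then $\mathbb EZ=v$ and $\mathrm{Cov}(Z)\preceq(1+2b^2)I$. There is a constant $M_0$ such that, for all $M\ge M_0$ and all even convex $f\ge0$,*
$$\mathbb P\big(f((Z-v)/M)>\mathbb Ef(g)/\gamma\big)\le2\gamma .$$

Apply the lemma to the first sample, with centre $0$ and $f=\|\cdot\|_\infty$. For a suitable $M\simeq\sqrt L$, it gives $\|X^TY/\sqrt n-\sqrt n\theta\|_\infty\le M/2$ with probability at least $1-2\gamma$. Define $\sqrt n\bar\theta$ by soft thresholding $X^TY/\sqrt n$ at $M/2$. On this event $v=\sqrt n(\theta-\bar\theta)$ satisfies
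$$|v_j|\le\min\{\sqrt n|\theta_j|,\ M\}\quad\text{for all }j. \tag{10}$$
In all upper bounds we condition on a first sample satisfying (10). Let $Z,Z',Z''$ be the vectors of Lemma 3.1 computed from the other three samples with this $\bar\theta$.

Take an admissible $f$ with $\mathbb Ef(g)\le2\Gamma_k^2$, and let $\hat v_k$ minimize $f((Z-u)/M)$ over $u\in M\Delta_k$. If $\theta\in\Theta(k)$ then $v\in M\Delta_k$, so $(\hat v_k-v)/(2M)\in\Delta_k$. Admissibility and the choice of $\hat v_k$ give
$$\frac{\|\hat v_k-v\|_Q^2}{4M^2}\le\frac12f\Big(\frac{Z-\hat v_k}M\Big)+\frac12f\Big(\frac{Z-v}M\Big)\le f\Big(\frac{Z-v}M\Big).$$
Hence, with probability at least $1-2\gamma$,
$$\|\hat v_k-v\|_Q^2\lesssim L\Gamma_k^2. \tag{11}$$
The estimator $\bar\theta+\hat v_k/\sqrt n$ proves the claim. □

### 3.2 Proof of Theorem 2.1 - The lower bound

All lower bounds are proved in the sequence model $y=v+g$. Let
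$$V(k)=\{v:\|v\|_0\le k,\ \|v\|_2^2\le n\}.$$

**Lemma 3.2.** *There is a constant $0<\kappa\le b$ with the following properties.*

*(a) From $y=v+g$ one can generate data whose law is within $o(1)$ of $\mathbb P_{\kappa v/\sqrt n}$ in total variation, uniformly in $v$.*

*(b) Let $H_0\subset V(k)$ and $H_1\subset V(K)$ be closed sets, and let $\pi_0,\pi_1$ be priors with $\pi_i(H_i)\ge0.9$. If the two resulting laws of $y$ are within $0.3$ in total variation, then $\sqrt nD(k,K)$ is at least $\kappa$ times the $\|\cdot\|_Q$-distance between $H_0$ and $H_1$.*

Call a random vector $h$ *sub-Gaussian* if $\mathbb Ee^{\langle t,h\rangle}\le e^{\|t\|_2^2/2}$ for all $t$. By Jensen's inequality this property passes to conditional expectations. If $\pi$ is a sub-Gaussian law and $\pi'$ has mean $u$, the Donsker–Varadhan inequality for the function $\langle u,\cdot\rangle$ gives
$$\|u\|_2^2\le2\,\mathrm{KL}(\pi'\|\pi). \tag{12}$$

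**Lemma 3.3.** *There is a sub-Gaussian vector $h_0$ with values in $\Delta_k$ and $\mathbb E\|h_0\|_Q^2\ge\Gamma_k^2$.*

Suppose that an estimator has error at most $r$ with probability at least $4/5$ on $\Theta(k)$. We show that $\Gamma_k^2\lesssim L^2nr^2$.

*Step 1: a bound in mean square.* Let $v\in\{0,\pm1\}^p$ be $k$-sparse and let $\ell=\lceil24L\rceil$. Stack $y$ with $\ell-1$ independent standard Gaussian vectors, and apply an orthogonal $\ell\times\ell$ matrix with first column constant and positive. This gives $\ell$ independent copies of $v/\sqrt\ell+g$. By Lemma 3.2(a), each copy yields an estimate of $v$ with error at most $r'=\sqrt{\ell n}\,r/\kappa$ with probability at least $3/4$.

Let $\hat v$ be a point of $\{0,\pm1\}^p$ within $r'$ of more than half of these estimates, or $0$ if there is none. By Hoeffding's inequality, $\|\hat v-v\|_Q\le2r'$ except with probability $p^{-3}$. The cube $[-1,1]^p$ has squared diameter at most $4p^2q_1$, so
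$$\mathbb E\|\hat v-v\|_Q^2\le4r'^2+4q_1/p .$$
Now put independent uniform signs on the $k$ coordinates with the largest $Q_{jj}$. The posterior covariance is diagonal, so the Bayes risk is at least $cq_k$. Since $q_1\le q_k$, we conclude that
$$q_k\lesssim Lnr^2\qquad\text{and}\qquad\mathbb E\|\hat v-v\|_Q^2\lesssim Lnr^2. \tag{13}$$
If $k\le18L$, the claim follows from (5). Assume from now on that $k>18L$.

*Step 2: iterating the posterior mean.* Start from $h_0$ of Lemma 3.3. Given $h_i$, draw independent $v_j$, equal to $\operatorname{sign}(h_{ij})$ with probability $|h_{ij}|/2$ and to $0$ otherwise. Observe $y=v+g$ and set $h_{i+1}=\mathbb E[h_i\mid y]$. Each $h_i$ is sub-Gaussian and lies in $\Delta_k$.

Given $h_i$, the $\chi^2$-divergence of the law of $y_j$ from $N(0,1)$ is $(e-1)h_{ij}^2/4$. So the mutual information satisfies $I(h_i;y)\le(e-1)\mathbb E\|h_i\|_2^2/4$. Applying (12) to the posterior gives
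$$\mathbb E\|h_{i+1}\|_2^2\le2I(h_i;y)\le0.9\,\mathbb E\|h_i\|_2^2 .$$
After $i_*\lesssim L$ steps we have $\mathbb E\|h_{i_*}\|_2^2\le1/p$, and hence $\mathbb E\|h_{i_*}\|_Q^2\le q_1$.

Each step, however, loses little in $\|\cdot\|_Q$. We have $\mathbb E\|v-h_i/2\|_Q^2\le q_k/2$, and Chernoff's bound gives $\mathbb P(\|v\|_0>k)\le e^{-k/6}\le p^{-3}$. The posterior mean minimizes quadratic risk, so by (13)
$$\mathbb E\|h_i\|_Q^2-\mathbb E\|h_{i+1}\|_Q^2=\mathbb E\|h_i-h_{i+1}\|_Q^2\le\mathbb E\|h_i-2\hat v\|_Q^2\lesssim Lnr^2 .$$
Summing over $i<i_*$ gives $\Gamma_k^2\lesssim L^2nr^2$. □

### 3.3 Proof of Theorem 2.2 - The upper bound: an intersection of ellipsoids

Consider a list of $O(L)$ pairs $(P,z)$, where $P\succeq0$ is a fixed non-zero matrix and the centre $z$ depends only on the first two samples. Define
$$U(P,z)=(Z'-z)^TP(Z''-z).$$
Given the first two samples, Lemma 3.1 shows that $U(P,z)$ has mean $a=\|v-z\|_P^2$ and variance $\lesssim a\|P\|_F+\|P\|_F^2$. For $\mu\ge1$, Chebyshev's inequality gives
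$$\mathbb P\big(|U(P,z)-a|>a/2+\mu\|P\|_F\big)\lesssim1/\mu .$$
Choose $\mu\simeq L$ so that, with probability at least $1-\gamma$, none of these deviations occurs. Let $C_n$ consist of the points $\bar\theta+u/\sqrt n$ such that $\|u\|_0\le K$, $\|u\|_\infty\le M$ and
$$\|u-z\|_P^2\le2U(P,z)+2\mu\|P\|_F\quad\text{for every pair in the list.}$$
On the event just described $\theta\in C_n$, so the set is honest. On the same event every such $u$ satisfies $\|u-z\|_P^2\le3a+4\mu\|P\|_F$, and therefore
$$\|u-v\|_P^2\lesssim\|v-z\|_P^2+L\|P\|_F\quad\text{for every pair in the list.} \tag{14}$$

Now use the pairs $(Q,\hat v_{k'})$, where $k'\le2K$ runs over the powers of two. For $\theta\in\Theta(k)$ take $k\le k'<2k$, and combine (14), (11) and (5). □

### 3.4 Proof of Theorem 2.2 - The lower bound

A point selected from an honest set of size $r$ on $\Theta(k)$ has error at most $r$ with probability at least $1-2\beta\ge4/5$. So Section 3.2 gives the first term of (6). For the other two terms we use Lemma 3.2(b) with $H_0=\{0\}$.

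*The second term.* Let $|S|\le K$ and $Q_{SS}\neq0$. Draw $v\sim N(0,\Sigma)$ on $S$, with $\Sigma=0.1\,Q_{SS}/\|Q_{SS}\|_F$. By Lemma A.3 the total variation distance is at most $0.1$. Since $\mathbb E\|v\|_2^2\le\sqrt K$, we have $v\in V(K)$ with probability $1-o(1)$. By Lemma A.2, $\|v\|_Q^2\ge10^{-5}\|Q_{SS}\|_F$ with probability at least $0.98$. This proves the bound.

*The third term.* Write $\Gamma=\Gamma_K$. Since $\|Q_{SS}\|_F\ge\operatorname{tr}Q_{SS}/\sqrt N$, the second term suffices unless $\Gamma\ge400\sqrt{q_K}$, which we now assume. By (5), $\|h\|_Q^2\le p\Gamma^2$ on $\Delta_K$. So the vector $h_0$ of Lemma 3.3, taken for $\Delta_K$, satisfies
$$\mathbb P(\|h_0\|_Q\ge\Gamma/2)\ge3/(4p).$$

We first shorten $h_0$ in $\ell_2$. By the volumetric bound in dimension $N$, the set $\Delta_K$ can be partitioned into at most $(1+16\sqrt p)^N\le p^N$ cells of $\|\cdot\|_Q$-diameter at most $\Gamma/4$. Let $\bar h$ be the conditional mean of $h_0$ given its cell. Then $\bar h$ is sub-Gaussian and $\|\bar h-h_0\|_Q\le\Gamma/4$.

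The cells of probability below $p^{-N-2}$ have total probability at most $p^{-2}$. On the other cells, (12) gives $\|\bar h\|_2^2\le2(N+2)L\le6NL$. Hence
$$E=\{\|\bar h\|_Q\ge\Gamma/4,\ \|\bar h\|_2^2\le6NL\}$$
has probability at least $1/(2p)$. Draw $h$ from the law of $\bar h$ given $E$, and multiply it by an independent uniform sign.

For unit vectors $t$, sub-Gaussianity gives $\mathbb Ee^{\langle t,\bar h\rangle^2/4}\le\sqrt2$, so $\mathbb Ee^{\langle t,h\rangle^2/4}\le3p$. Jensen's inequality then gives $\mathbb Ee^{\langle t,h\rangle^2/(CL)}\le2$. As $h$ is symmetric, it follows that
$$\mathbb Ee^{\langle t,h\rangle}\le e^{CL\|t\|_2^2}\quad\text{for all }t\in\mathbb R^p. \tag{15}$$

Let $0<a\le1$. Given $h$, draw independent $v_j$, equal to $a\operatorname{sign}(h_j)$ with probability $|h_j|/50$ and to $0$ otherwise. By Markov's inequality, with probability at least $0.96$ we have both $v\in V(K)$ and $\|v-ah/50\|_Q\le a\sqrt{q_K}$. In that case $\|v\|_Q\ge a\Gamma/400$.

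Let $(h',v')$ be an independent copy of $(h,v)$. Using $e^x-1\le x+x^2$ for $|x|\le1$, and then (15),
$$\mathbb Ee^{\langle v,v'\rangle}\le\mathbb E\exp\Big(\frac{a^2\langle h,h'\rangle+a^4\sum_j|h_jh_j'|}{2500}\Big)\le\exp(Ca^4NL^2).$$
Take $a^2=c/(L\sqrt N)$ with $c$ small. Lemmas A.3 and 3.2(b) finish the proof. □

### 3.5 Proof of Corollary 2.3

A uniformly random set $S$ of size $K$ satisfies $\mathbb E\|Q_{SS}\|_F^2\ge K^2\|Q\|_F^2/(2p^2)$. So the two bounds of Theorem 2.2 match when $K\approx n$, and Theorem 2.1 gives the formula. The criterion follows because $\Gamma_k$ is non-decreasing and $q_1/4\le\Gamma_1^2\le q_1$. □

### 3.6 Proof of Theorem 2.4

Let $J_m=\{j:m/2<j\le m\}$ and $w_m=m^{-2\alpha}$. Let $Q_m$ be $Q$ with all entries outside $J_m\times J_m$ set to zero. For $m$ in $\mathcal M=\{p,\lfloor p/2\rfloor,\lfloor p/4\rfloor,\dots,1\}$ the blocks $J_m$ partition the coordinates, so
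$$\|u\|_Q^2\le|\mathcal M|\sum_{m\in\mathcal M}\|u\|_{Q_m}^2,\qquad|\mathcal M|\lesssim L. \tag{16}$$

**Lemma 3.4.** *With probability tending to one, uniformly in $N$, the following hold for all $m\le p$ and all $u\in\mathbb R^p$:*
$$\|u\|_{Q_m}^2\lessapprox w_m\Big(1+\frac{\|u_{J_m}\|_0}N\Big)\|u_{J_m}\|_2^2,\qquad\operatorname{tr}Q_m\approx w_mm,\qquad\|Q_m\|_F\approx w_mF_m. \tag{17}$$
*In particular $\|Q_m\|_{op}\lessapprox w_m(1+m/N)$, and $Q_{jj}\lessapprox w_m$ for $j\in J_m$.*

We work on this event.

*The estimation rate.* The extreme points of $\Delta_k$ are $k$-sparse sign vectors. So (17) gives $\max_{h\in\Delta_k}\|h\|_{Q_m}^2\lessapprox w_m(k+k^2/N)$. On the right of (16), replace each summand by this maximum whenever the maximum is below $\operatorname{tr}Q_m$. The resulting function is admissible, whence
$$\Gamma_k^2\lessapprox\max_{m\le p}w_m\min\{m,\ k+k^2/N\}\le m_k^{1-2\alpha}.$$

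Conversely, take $m=\lfloor m_k\rfloor$ and draw $h\sim N(0,\Sigma)$ with
$$\Sigma=\frac{L^{-C}Q_m}{w_m(1+m/N)} .$$
For $C$ large, $\Sigma\preceq I$ and $\Sigma_{jj}\le L^{-2}/(1+m/N)$. Since $m^2/(1+m/N)\le\min\{m^2,mN\}\le4k^2$, we have $\mathbb E\|h\|_1\le2k/L$. Thus $h\in\Delta_k$ with probability $1-o(1)$. By Lemmas A.1 and A.2, every admissible $f$ satisfies
$$\mathbb Ef(g)\ge\mathbb Ef(h)\gtrsim\operatorname{tr}(Q\Sigma)\approx w_mm .$$
So $\Gamma_k^2\approx m_k^{1-2\alpha}$, and Theorem 2.1 gives (7).

*The upper bound in (8).* Use the honest set of Section 3.3 with the pairs $(I_{J_m},0)$, $(Q_m,0)$ and $(Q_m,Z)$ for $m\in\mathcal M$. Here $I_{J_m}$ is the coordinate projection on $J_m$. Let $\theta\in\Theta(k)$, and let $\bar\theta+u/\sqrt n$ belong to the set.

The vector $u-v$ is $2K$-sparse, with entries bounded by $2M$. Together with (14) for the first pair, this gives $\|(u-v)_{J_m}\|_2^2\lessapprox s_m$. By (17),
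$$\|u-v\|_{Q_m}^2\lessapprox w_ms_m(1+K/N).$$

Next, $\|v\|_{Q_m}^2\lessapprox w_m(k+k^2/N)$ by (10) and (17). By Lemma 3.1 and Markov's inequality, with probability at least $1-\gamma$ we have $\|Z-v\|_{Q_m}^2\lessapprox w_mm$ for all $m\in\mathcal M$. So (14) for the other two pairs gives
$$\|u-v\|_{Q_m}^2\lessapprox m_k^{1-2\alpha}+w_mF_m .$$
Insert the smaller of the two bounds in (16).

*The lower bound in (8).* The first term comes from (6). For the second, fix $m$. If $m\le K$, then (6) with $S=J_m$ gives $nD(k,K)^2\gtrapprox w_mF_m$, which suffices. So assume $m>K$.

We first show that
$$nD(k,K)^2\gtrapprox w_ms_m. \tag{18}$$
Put $s=\min\{K,\sqrt m\}$. Since $s_m\le k+s$ and $w_mk\le m_k^{1-2\alpha}$, it is enough to obtain the lower bound $w_ms$. We may assume $s\ge L^C$ for a large $C$, as otherwise $w_ms\lessapprox1\le m_k^{1-2\alpha}$.

Draw $v_j=B_j\xi_j/2$ for $j\in J_m$, with independent $B_j\sim\mathrm{Bernoulli}(s/(50m))$ and $\xi_j\sim N(0,1)$. Since $\mathbb Ee^{\xi\xi'/4}=(15/16)^{-1/2}$, we have $\mathbb Ee^{\langle v,v'\rangle}\le e^{1/2500}$. Also $v\in V(K)$ with probability at least $0.97$.

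The sum $\sum_jB_jQ_{jj}$ has mean $\approx w_ms$ and variance $\lessapprox w_m^2s$, so it exceeds half its mean with probability $1-o(1)$. Lemma A.2, applied given the $B_j$, shows that $\|v\|_Q^2\gtrapprox w_ms$ with probability at least $0.97$. Lemmas A.3 and 3.2(b) prove (18).

The remaining term comes from a dense Gaussian shift that a sparse prior can imitate.

**Lemma 3.5.** *Let $Q$ be arbitrary, $k\le K\le m$ and $|J|\le m$. Let $\Sigma$ be a covariance matrix supported on $J\times J$, with $\|\Sigma\|_F\le0.1$ and $\max_j\Sigma_{jj}\le s_mK/(m^2L^8)$. Then*
$$\operatorname{tr}(Q\Sigma)\lesssim nD(k,K)^2+\frac{s_m}m\operatorname{tr}Q_{JJ}.$$

Take $J=J_m$ and $\Sigma=L^{-C}\min\{s_mK/m^2,\,1/F_m\}\,Q_m/w_m$. By (17) the hypotheses hold for $C$ large. Using $F_m^2\ge m^2/N$ and (18),
$$w_m\min\{s_mK/N,\ F_m\}\lessapprox\operatorname{tr}(Q\Sigma)\lessapprox nD(k,K)^2+w_ms_m\lessapprox nD(k,K)^2 .$$
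Adding (18) completes the proof. □

### 3.7 Proof of Corollary 2.5

Let $\alpha\ge1/4$. The lower bound in (9) follows from (6) and Theorem 2.1. For the upper bound, consider the $m$-th term of the maximum in (8). If $m<k^2$, it is at most
$$m^{-2\alpha}F_m\le1+(m/N)^{1-2\alpha}\le2m_k^{1-2\alpha}.$$
If $m\ge k^2$, then $s_m\le2\sqrt m$, and the term is at most
$$2m^{1/2-2\alpha}\Big(1+\frac{\min\{K^2/N,\,m\}^{1/2}}{\sqrt N}\Big)\le2+\frac{2m_K^{1-2\alpha}}{\sqrt N}.$$
With (7) this proves (9). Adaptation is therefore equivalent to $m_K^{1-2\alpha}\lessapprox\sqrt N$. For $N\ge K$, both this condition and $N\ge N^*$ hold. For $N<K$ we have $m_K\simeq\min\{p,K^2/N\}$, and solving for $N$ gives $N\gtrapprox N^*$.

For $\alpha<1/4$, the choice $m=K$ in (8) gives $nD(1,K)^2\gtrapprox K^{1/2-2\alpha}$, whereas $nR(1)^2\approx1$. □

## 4 Technical proofs

*Proof of Lemma 3.1.* Put $\delta=\theta-\bar\theta$, $\sigma^2=1+\|\delta\|_2^2$ and $r=Y-X\bar\theta\sim N(0,\sigma^2I_n)$. The $i$-th row of $X$ equals $r_i\delta/\sigma^2$ plus a $N(0,I-\delta\delta^T/\sigma^2)$ vector independent of $r$. With $\chi=\|r\|_2^2/(n\sigma^2)$ we obtain
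$$Z-v=\sqrt n(\chi-1)\delta+\sigma\sqrt\chi\,W,$$
where $W\sim N(0,I-\delta\delta^T/\sigma^2)$ is independent of $\chi$. So $Z$ has mean $v$ and covariance $\sigma^2I+\delta\delta^T$.

With probability at least $1-\gamma$ we have $\sqrt n|\chi-1|\le\sqrt{2/\gamma}$. Condition on such a value of $\chi$ and let $M_0$ be large. Then $(Z-v)/M$ is the average of a fixed vector of length at most $1/2$ and a centred Gaussian vector with covariance $\preceq I$. By convexity and Lemma A.1, the conditional mean of $f((Z-v)/M)$ is at most $\mathbb Ef(g)$. Markov's inequality concludes. □

*Proof of Lemma 3.2.* Draw $X$ and put $B=\kappa X/\sqrt n$. For small $\kappa$, Lemma A.4 gives $\|B\|_{op}\le1$ with probability $1-o(1)$. On this event set
$$Y=By+(I-BB^T)^{1/2}g',$$
with an independent $g'\sim N(0,I_n)$. Given $X$, the vector $Y$ is $N(Bv,I_n)$. This proves (a). Note that $\kappa V(k)/\sqrt n\subset\Theta(k)$.

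Suppose (b) fails. Then some honest set has size on $\Theta(k)$ smaller than the distance between $\kappa H_0/\sqrt n$ and $\kappa H_1/\sqrt n$. Compute it on the generated data, and reject when it meets $\kappa H_1/\sqrt n$. The error probability is at most $2\beta+o(1)$ on $H_0$ and $\beta+o(1)$ on $H_1$. Under the two priors the errors sum to at most $0.5+o(1)$. The total variation bound forces a sum of at least $0.7$, a contradiction. □

*Proof of Lemma 3.3.* Let $f$ range over the convex cone of even convex functions with $\mathbb Ef(g)<\infty$. Let $\pi$ range over the weakly compact convex set of laws on $\Delta_k$. Adding $\max_{h\in\Delta_k}(\|h\|_Q^2-f(h))$ to $f$ makes it admissible, so
$$\Gamma_k^2\le\inf_f\max_\pi\big\{\mathbb E_\pi\|h\|_Q^2+\mathbb Ef(g)-\mathbb E_\pi f(h)\big\}.$$
The expression in braces is affine in each argument and continuous in $\pi$. By the minimax theorem [17], one $\pi$ makes it at least $\Gamma_k^2$ for every $f$. We may take this $\pi$ symmetric. The choice $f=0$ gives $\mathbb E_\pi\|h\|_Q^2\ge\Gamma_k^2$. The choice $f=\lambda\cosh\langle t,\cdot\rangle$ with $\lambda\to\infty$ gives sub-Gaussianity. □

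*Proof of Lemma 3.4.* Write $x_{ij}=j^{-\alpha}G_{ij}$, where $G$ is a standard Gaussian $N\times p$ matrix, and let $G_S$ consist of its columns in $S$. On $J_m$ we have $w_m\le j^{-2\alpha}\le2w_m$.

Apply Lemma A.4 with $t^2=4|S|L$ and take a union bound. Except with probability $2/p$, all $S$ satisfy $\|G_S\|_{op}^2\lesssim N+|S|L$. This gives the first claim of (17), and with it the upper bounds on $Q_{jj}$, $\operatorname{tr}Q_m$ and $\|Q_m\|_{op}$.

By Lemma A.4 again, $\|G_{J_m}\|_F^2\ge N|J_m|/L$ for all $m$, except with probability at most $\sum_{m\ge1}(e/L)^{m/4}=o(1)$. This gives the lower bound on the trace. Finally, $Q_m$ has rank at most $\min\{m,N\}$, so
$$\frac{(\operatorname{tr}Q_m)^2}{\min\{m,N\}}\le\|Q_m\|_F^2\le\|Q_m\|_{op}\operatorname{tr}Q_m .$$
Both sides are $\approx w_m^2F_m^2$. □

*Proof of Lemma 3.5.* Put
$$\rho_0=\frac{s_m}{100m}\le\rho_1=\frac K{100m},\qquad d=\lceil L\rceil,\qquad t_0^2=\frac{\rho_0\rho_1}{2d^6},$$
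and let $\mu=(1-\rho_0)\delta_0+\rho_0\,\mathrm{Unif}[-1,1]$.

*Step 1: a sparse law that imitates a shift.* Let $|t|\le t_0$ and $I=[t-1,t+1]$. This interval lies in $[-2,2]$ and contains $0$ and $t/\rho_1$. The law $\lambda_t=(1-\rho_1)\delta_0+\rho_1\delta_{t/\rho_1}$ has mean $t$ and variance at most $t^2/\rho_1$.

For a polynomial $P$ of degree at most $d$, put $T(P)=P(t)-\int P\,d\lambda_t$. Markov's polynomial inequality states that $\sup_I|P'|\le d^2\sup_I|P|$. Applying it twice, together with Taylor's formula at $t$, gives
$$|T(P)|\le\frac{t^2d^4}{2\rho_1}\sup_I|P| .$$
Let $P_0,\dots,P_d$ be the Legendre polynomials orthonormal in $L^2(I)$, for which $\sup_IP_i^2=i+1/2$. Set $\phi=\sum_iT(P_i)P_i$. Then $\int_IP\phi=T(P)$ for all $P$ of degree at most $d$, and $|\phi|\le t^2d^6/\rho_1\le\rho_0/2$. Hence
$$\nu_t=(1-\rho_0)\lambda_t+\big(\rho_0/2+(1-\rho_0)\phi(x)\big)\mathbf 1_I(x)\,dx$$
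is a probability measure with the same first $d$ moments as $\mu*\delta_t$. It has mean $t$, variance at most $\rho_0$, and mass at most $2\rho_1$ outside $\{0\}$.

*Step 2: the priors.* Draw $h\sim N(0,\Sigma)$. Since $t_0^2\gtrsim L^2\max_j\Sigma_{jj}$, we have $\|h\|_\infty\le t_0$ with probability $1-o(1)$. On this event draw independent $v_j\sim\nu_{h_j}$ for $j\in J$, and otherwise set $v=0$. Let $z$ have independent coordinates with law $\mu$ on $J$, independently of $h$. Both $v$ and $z$ vanish outside $J$.

Apply the moment bound of Lemma A.3 to each coordinate, given $h$. The total variation distance between the laws of $v+g$ and $z+h+g$ is at most
$$o(1)+p\Big(\sum_{i>d}4^i/i!\Big)^{1/2}=o(1).$$
The laws of $z+h+g$ and $z+g$ are within $\|\Sigma\|_F\le0.1$, by the same lemma.

Let $\pi_1$ be the law of $v$. If $k\ge\sqrt m$, let $\pi_0$ be the law of $z$; in this case $\mathbb E\|z\|_0\le k/50$. If $k<\sqrt m$, let $\pi_0=\delta_0$. In that case $m\rho_0^2\le4\cdot10^{-4}$ and $\mathbb Ee^{\langle z,z'\rangle}\le e^{(e-1)m\rho_0^2}$, so the laws of $z+g$ and $g$ are within $0.02$. In both cases the total variation condition of Lemma 3.2(b) holds.

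*Step 3: separation.* Put $a^2=(s_m/m)\operatorname{tr}Q_{JJ}=100\rho_0\operatorname{tr}Q_{JJ}$. By Markov's inequality,
$$H_0=\{u\in V(k):\|u\|_Q\le a\}$$
has $\pi_0$-probability at least $0.97$.

Under $\pi_1$ we have $\mathbb E\|v\|_0\le K/50$ and $\|v\|_\infty\le2$. Markov's inequality also gives $\|v-h\|_Q\le a$ with probability at least $0.99-o(1)$. By Lemma A.2, $\|h\|_Q^2\ge10^{-4}\operatorname{tr}(Q\Sigma)$ with probability at least $0.98$. Hence
$$H_1=\{u\in V(K):\|u\|_Q\ge10^{-2}\sqrt{\operatorname{tr}(Q\Sigma)}-a\}$$
has $\pi_1$-probability at least $0.9$. Lemma 3.2(b) gives
$$\sqrt nD(k,K)/\kappa\ge10^{-2}\sqrt{\operatorname{tr}(Q\Sigma)}-2a,$$
which is the claim. □

## A Gaussian inequalities

**Lemma A.1.** *Let $f$ be even and convex. Then $f(u)\le\mathbb Ef(g)$ if $\|u\|_2\le1/2$, and $\mathbb Ef(h)\le\mathbb Ef(g)$ if $h\sim N(0,\Sigma)$ with $\Sigma\preceq I$.*

*Proof.* Both claims follow from Jensen's inequality. For the first, condition on the sign of $\langle e,g\rangle$, where $e$ is a unit vector parallel to $u$. This gives $f(\sqrt{2/\pi}\,e)\le\mathbb Ef(g)$, and $f$ is non-decreasing along rays from the origin. For the second, write a standard Gaussian vector as $h$ plus an independent centred vector. □

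**Lemma A.2.** *If $h\sim N(0,\Sigma)$ and $t>0$, then $\mathbb P(\|h\|_Q^2<t\operatorname{tr}(Q\Sigma))\le\sqrt{et}$.*

*Proof.* After scaling, $\|h\|_Q^2$ has the law of $\sum_i\lambda_ig_i^2$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Its Laplace transform at $u>0$ is $\prod_i(1+2u\lambda_i)^{-1/2}\le(2u)^{-1/2}$. Apply Markov's inequality with $u=1/(2t)$. □

**Lemma A.3.** *(a) If $v'$ is an independent copy of $v$, the laws of $v+g$ and $g$ are within $\frac12(\mathbb Ee^{\langle v,v'\rangle}-1)^{1/2}$ in total variation.*

*(b) For $\Sigma\succeq0$, the laws $N(0,I+\Sigma)$ and $N(0,I)$ are within $\|\Sigma\|_F$.*

*(c) If two laws on $[-2,2]$ share their first $d$ moments, their convolutions with $N(0,1)$ are within $(\sum_{i>d}4^i/i!)^{1/2}$.*

*Proof.* In (a), $\mathbb Ee^{\langle v,v'\rangle}-1$ is the $\chi^2$-divergence. In (b), the Kullback–Leibler divergence is at most $\|\Sigma\|_F^2/4$, and Pinsker's inequality applies.

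In (c), expand the difference of the two likelihood ratios with respect to $N(0,1)$ in Hermite polynomials. Its squared Gaussian $L^2$-norm is $\sum_{i>d}c_i^2/i!$, where $c_i$ is the difference of the $i$-th moments and $|c_i|\le2^{i+1}$. The total variation distance is at most half this norm. □

**Lemma A.4.** *A standard Gaussian $N\times s$ matrix $G$ satisfies*
$$\mathbb P(\|G\|_{op}>\sqrt N+\sqrt s+t)\le e^{-t^2/2}\quad(t>0),\qquad\mathbb P(\|G\|_F^2\le tNs)\le(et)^{Ns/2}\quad(0<t<1).$$

The first inequality is from [18]. The second is Chernoff's bound for a $\chi^2$ variable.
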